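# Time–space tradeoffs for randomized and quantum approximate matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apers, Cornelissen and Wang recently gave quantum speedups over sampling algorithms for approximate matrix multiplication. We ask whether such a speedup can be proved, and how it depends on the available memory. For exact multiplication, quantum queries are known to give no advantage at any memory size. We determine the time–space tradeoff of the approximate problem up to logarithmic factors. For $n\times n$ matrices with entries in $[-1,1]$, entrywise error $\varepsilon$ and memory $S$, the optimal number of queries and outputs is $n^2+\min\{n^4/(\varepsilon^2\sqrt S),\,n^3/\sqrt S\}$ classically and $n^2+\min\{n^3/(\varepsilon S^{1/4}),\,n^3/\sqrt S\}$ quantumly. There is thus an unconditional quantum advantage exactly when $S^{1/4}\ll\varepsilon\ll n/S^{1/4}$. We also obtain tight bounds for rectangular matrices, for the Frobenius norm, and as a function of the largest entry of the product of absolute values.

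## 1 Introduction

Approximating a matrix product is a mean estimation task. Apers, Cornelissen and Wang [ACW25] used this view to refine the random walk algorithm of Cohen and Lewis [CL99], and to speed it up with quantum multivariate mean estimation [CHJ22]. Write $\overline A$ for the matrix of entrywise absolute values of $A$. If $AB$ is $n\times n$ and all entries of $\overline A\,\overline B$ are at most $M$, their algorithms reach max-norm error $\varepsilon$ in time $\widetilde O(n^2M^2/\varepsilon^2)$ classically and $\widetilde O(n^2M/\varepsilon)$ quantumly, after linear-time preprocessing.

These are comparisons between upper bounds. For square matrices no counting of queries can separate them, since an algorithm can read and store its whole input in $O(n^2)$ steps. Unconditional lower bounds become possible once memory is limited. We therefore ask how the cost of *approximate* multiplication depends on memory, and whether the quantum speedup is then provable.

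**Definition 1.1 (Approximate matrix multiplication).** We are given query access to $A\in[-1,1]^{n\times q}$ and $B\in[-1,1]^{q\times n}$ with $\|\overline A\,\overline B\|_{\max}\le M$. The *max-norm problem* is to output $P$ with $\|P-AB\|_{\max}\le\varepsilon$. The *Frobenius norm problem* is to output $P$ with $\|P-AB\|_F\le n\varepsilon$. The required success probability is $2/3$. The *cost* is the number of queries plus the $n^2$ outputs.

Taking $M=q$ removes the promise. For memory $S$, the answer is governed by two quantities:
$$X=\frac{qM}{\varepsilon^2\sqrt S},\qquad Z=\frac q{\sqrt S}.$$

**Theorem 1.2 (Simplified version of Theorems 3.1, 3.4 and 4.5).** There is a constant $C$ with the following property. Let $q\le n^{O(1)}$, $\varepsilon\ge1$, $C\varepsilon\log n\le M\le q$ and $\log^Cn\le S\le n^2$. With memory $S$, the optimal cost of both problems is
$$\widetilde\Theta\big(n^2(1+\min\{X,Z\})\big)\ \text{ classically},\qquad \widetilde\Theta\big(n^2(1+\min\{\sqrt X,Z\})\big)\ \text{ quantumly}.$$
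The bounds for $S=n^2$ also hold for unlimited memory.

Our contributions are the following.

- We give a quantum version of the column-sample sketch [DKM06] that turns $S$ qubits into a saving of $S^{1/4}$ over estimating each entry separately.
- We prove that this algorithm is optimal. The lower bound holds for $0/1$ matrices and allows the entries to be output in any adaptive order.
- We prove that the column-sample sketch itself is classically optimal. This makes the quantum advantage unconditional.

| Problem | Classical | Quantum |
|---|---|---|
| Exact product | $n^3/\sqrt S$ [Abr91] | $n^3/\sqrt S$ [BKW24] |
| Error $\varepsilon$, no promise (**this work**) | $\min\{\frac{n^4}{\varepsilon^2\sqrt S},\frac{n^3}{\sqrt S}\}$ | $\min\{\frac{n^3}{\varepsilon S^{1/4}},\frac{n^3}{\sqrt S}\}$ |
| Error $\varepsilon$, promise $M$ (**this work**) | $\min\{\frac{n^3M}{\varepsilon^2\sqrt S},\frac{n^3}{\sqrt S}\}$ | $\min\{\frac{n^{5/2}\sqrt M}{\varepsilon S^{1/4}},\frac{n^3}{\sqrt S}\}$ |

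*Table 1: Optimal costs for square matrices, omitting logarithmic factors and an additive $n^2$.*

The closest earlier work is that of Beame, Kornerup and Whitmeyer [BKW24]. They extended Abrahamson's bound for exact multiplication [Abr91] to quantum algorithms. For the Boolean product they proved the quantum bound $\Omega(n^{5/2}/S^{1/4})$, improving on [KŠW07]. Ambainis, Špalek and de Wolf [AŠW09] obtained tradeoffs for thresholded matrix-vector products. None of these results permits additive error. Recent algorithms for approximate products [UW26, BFN26] improve run-times without restricting memory. To our knowledge, no time–space tradeoff was known for Definition 1.1.

### 1.1 Sketching algorithms

We compute the product one $s\times s$ block at a time, with $s\approx\sqrt S$. A block is a sum of outer products $\sum_xa_xb_x^T$. A classical sample of this sum costs $2s$ queries.

Quantum mean estimation never needs the whole sample. It only needs the number $a_x^TYb_x$ for a random matrix $Y$. We show that this number can be estimated at its natural scale with $\widetilde O(\sqrt s)$ queries, whatever the densities of $a_x$ and $b_x$.

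For dense vectors this follows from $\|Y\|=O(\sqrt s)$, an observation used for tomography in [ACGN23]. For sparse vectors we use three nested amplifications, each exploiting a different concentration property of $Y$. A related saving for Boolean products appears in [JKLM16].

### 1.2 Lower bounds

We follow the method of Borodin and Cook [BC82], which reduces the problem to showing that a short computation almost never outputs about $S$ accurate entries.

Our inputs hide about $\sqrt S$ bits in each row of $A$ and each column of $B$. Reading one hidden bit requires solving an approximate counting problem. A fixed sparse matrix mixes the bits so that *every* set of about $S$ entries of $AB$ carries $\Omega(S)$ bits of information, even when the entries are known only approximately. One input distribution serves for both the classical and the quantum bound.

The quantum analysis uses the multiplicative adversary method [Špa08, LR13], applied to the usual adversary relation for counting [NW99, Amb02]. Direct product theorems in which the algorithm selects its outputs, and a noise operator approach to tradeoffs, appear in [BKW26, BHK26].

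### 1.3 Discussion

As usual for time–space tradeoffs, computation between queries is free. Our lower bounds are therefore also lower bounds on run-time. For large $S$, our upper bounds concern queries only. For polylogarithmic $S$, the quantum bound is attained by gate-efficient mean estimation of each entry, so there the separation holds for run-time too, given coherent read access to the input.

We leave open whether the saving $S^{1/4}$ needs $S$ qubits or only $S$ classical bits. We also do not treat products of more than two matrices, or errors within a logarithmic factor of the trivial value $M$.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|a|$ for the Hamming weight of a $0/1$ vector. The submatrix of $U$ with columns $J$ is $U_J$. Throughout, $n$ is large and $q\le n^{O(1)}$. The notation $\widetilde O$ hides powers of $\log n$, and $c$ denotes a positive absolute constant that may change between statements.

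### 2.2 Probability theory results

**Lemma 2.1 ([RV13, Theorem 2.1 and Corollary 2.4]).** Let $\xi$ have independent coordinates with mean $0$, variance $1$ and absolute value at most $2$. Let $R$ be a fixed matrix with $\|R\|\le1$. For all $\tau\ge0$ and all vectors $y$,
$$\Pr\big[\|R\xi\|>\|R\|_F+\tau\big]\le2e^{-c\tau^2},\qquad \Pr\big[\|R\xi-y\|<\tfrac12\|R\|_F\big]\le2e^{-c\|R\|_F^2}.$$

**Lemma 2.2 ([Ver18, Theorem 4.4.5]).** A $p\times p'$ matrix with independent mean-zero entries in $[-1,1]$ has norm $O(\sqrt p+\sqrt{p'}+\tau)$, except with probability $2e^{-\tau^2}$.

### 2.3 Computational model and memory

The input is read-only, and its entries have $O(\log n)$ bits. A quantum query acts as $|p,v\rangle\mapsto|p,v\oplus z_p\rangle$, where $z_p$ is the entry at position $p$. A dummy position with value $0$ allows controlled queries.

An algorithm with memory $S$ has $S$ qubits, or $S$ bits in the classical case. It alternates queries with arbitrary input-independent operations. These may depend on the step number and may use measurements and randomness. Each operation may append any number of triples $(i,j,P_{ij})$ to a write-only tape. A successful run outputs each position exactly once.

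### 2.4 Quantum subroutines

A *block-encoding* of a matrix is a unitary that contains it as its top-left block. Vectors and scalars are treated as matrices. Block-encodings can be multiplied, transposed (for real matrices) and scaled down at no additional query cost.

**Theorem 2.3 (Amplification [GSLW19, Theorem 30]).** Let $\lambda>1$ and $\|R\|\le1/(2\lambda)$. With $O(\lambda\log(\lambda/\eta))$ uses of a block-encoding of $R$ and its inverse, and one extra qubit, we can block-encode a matrix within $\eta$ of $\lambda R$.

**Theorem 2.4 (Counting [BHMT02]).** For $a\in\{0,1\}^s$, we can find $r\le 2s$ such that $|a|\le r\le2|a|$ with probability $1-\eta$, using $O(\sqrt s\log(1/\eta))$ queries.

**Theorem 2.5 (Mean estimation [Mon15]).** Suppose the output of a quantum circuit has variance at most $\sigma^2$. We can estimate its mean within $\varepsilon$, with any fixed success probability below $1$, using the circuit and its inverse $\widetilde O(1+\sigma/\varepsilon)$ times.

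For the polynomially bounded parameters used here, these routines increase the workspace by at most a polylogarithmic factor, even when their measurements are deferred.

**Theorem 2.6 (Gradient estimation [Jor05], [GAW19, Lemma 20]).** There is a constant $c_0>0$ with the following property. For $0<\varepsilon\le q$ there is a symmetric grid $\mathcal G\subset[-\frac12,\frac12]$ of size $O(q/\varepsilon)$. Let $\mu\in[-q,q]^d$. Suppose that, for a fraction $1-c_0$ of all $Y\in\mathcal G^d$, a circuit estimates $\langle Y,\mu\rangle$ within $c_0\varepsilon$ with probability $1-c_0$. Then we can estimate $\mu$ within $\varepsilon$ in max-norm, with probability $1-\delta$, using the circuit and its inverse $O(\log(d/\delta))$ times and $O(d\log(2q/\varepsilon)\log(d/\delta))$ further qubits.

This form follows from the cited lemma in the usual way. One runs the circuit on the uniform superposition over $Y$, applies the estimate as a phase, and uncomputes. The result is within $O(\sqrt{c_0})$ of the ideal Fourier state. Coordinatewise medians then reduce the failure probability.

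## 3 Sketching-based algorithms

In this section $1\le\varepsilon\le M\le q$ and $\log^Cn\le S\le n^2$. We solve the max-norm problem, which also solves the Frobenius norm problem.

Pad the matrices with zeros and divide $AB$ into $O(n^2/s^2)$ blocks of size $s\times s$, where $s=\sqrt S/\operatorname{polylog}(n)\ge1$. For a fixed block, let $a_x,b_x\in\mathbb R^s$ be the relevant parts of column $x$ of $A$ and row $x$ of $B$. The block equals
$$\mu=\sum_{x=1}^qa_xb_x^T.$$
We estimate it, write it to the tape, and reuse the memory.

### 3.1 Classical algorithm

**Theorem 3.1 (Classical column-sample algorithm).** With $S$ bits, $\widetilde O(n^2\min\{X,Z\})$ queries suffice.

*Proof.* Summing over all $x$ takes $2sq$ queries per block and $\widetilde O(s^2)$ bits. This gives $\widetilde O(n^2Z)$ queries in total.

Alternatively, average $q\,a_xb_x^T$ over uniformly random $x$. Each entry of this random matrix is at most $q$ in absolute value and has second moment at most $qM$. By Bernstein's inequality and $\varepsilon\le M$, it suffices to take $O(qM\log n/\varepsilon^2)$ samples for error $\varepsilon$ and failure probability $n^{-3}$ per entry. Each sample takes $2s$ queries, which gives $\widetilde O(n^2X)$ in total. ∎

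### 3.2 Random bilinear forms

For $a\in\{0,1\}^s$ write $\Pi_a=\operatorname{diag}(a)$.

**Definition 3.2.** A matrix $Y\in\mathbb R^{s\times s}$ is *$L$-typical* for $a,b\in\{0,1\}^s$ if
$$\|Y\|\le L\sqrt s,\qquad\|\Pi_aY\Pi_b\|\le L\sqrt{\max\{|a|,|b|\}},$$
and each of $\|\Pi_aYb\|$, $\|\Pi_bY^Ta\|$ and $|a^TYb|$ is at most $L\sqrt{|a||b|}$.

Let $Y$ have independent mean-zero entries in $[-1,1]$. For a suitable $L=O(\sqrt{\log n})$, it is $L$-typical for any $q$ fixed pairs simultaneously, with probability $1-1/n$. The first two conditions follow from Lemma 2.2. The others follow from Hoeffding's inequality, applied to $a^TYb$ and to each coordinate of $Yb$ and $Y^Ta$. We fix this $L$.

**Lemma 3.3 (Estimating a random bilinear form).** Let $\eta=n^{-O(1)}$. There is a quantum circuit, controlled on $Y$, that makes $\widetilde O(\sqrt s)$ queries to $a$ and $b$ and uses polylogarithmic workspace. If $Y$ is $L$-typical for $a,b$, its output $R$ satisfies
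$$|\mathbb E[R]-a^TYb|\le\eta,\qquad\mathbb E[R^2]\le64L^2|a||b|+\eta.$$

*Proof.* Use Theorem 2.4 to find $r$ and $r'$ with $|a|\le r\le2|a|$ and $|b|\le r'\le2|b|$. If either is zero, output $0$. Otherwise assume $r\le r'$, the other case being symmetric.

With $O(1)$ queries we can block-encode $a/\sqrt s$, $b/\sqrt s$ and $\Pi_aY\Pi_b/(L\sqrt s)$. Here the block-encoding of $Y/(L\sqrt s)$ does not depend on the input. We now apply Theorem 2.3 three times in succession, scaling down instead if a required factor is at most $1$. By typicality, every target below has norm at most $1/4$.

1. Amplify to obtain $b/(4\sqrt{r'})$ and $\Pi_aY\Pi_b/(4L\sqrt{r'})$, each with $\widetilde O(\sqrt{s/r'})$ queries. Also obtain $a/(4\sqrt r)$, with $\widetilde O(\sqrt{s/r})$ queries.
2. The product of the first two is $\Pi_aYb/(16Lr')$. Amplify it by $4\sqrt{r'/r}$ to obtain $\Pi_aYb/(4L\sqrt{rr'})$. This takes $\widetilde O(\sqrt{s/r})$ queries.
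3. Multiply by $a^T/(4\sqrt r)$ to obtain the scalar $a^TYb/(16Lr\sqrt{r'})$. Amplify it by $4\sqrt r$ to obtain $a^TYb/(4L\sqrt{rr'})$. This takes $\widetilde O(\sqrt s)$ queries.

A Hadamard test now returns a sign whose mean is this last scalar. Let $R$ be the sign times $4L\sqrt{rr'}$. Then $\mathbb E[R]=a^TYb$ and $R^2\le64L^2|a||b|$, up to the errors of the subroutines.

There are three levels of amplification, each by a polynomially bounded factor, and $|R|\le8Ls$ always. So sufficiently small inverse-polynomial errors preserve the norm hypotheses of Theorem 2.3 and change both moments by at most $\eta$. They cost only logarithmic factors. Padding with dummy queries makes the query count independent of $r$ and $r'$. ∎

### 3.3 Quantum algorithm

**Theorem 3.4 (Quantum column-sample algorithm).** With $S$ qubits, $\widetilde O(n^2\min\{\sqrt X,Z\})$ queries suffice.

*Proof.* Theorem 3.1 gives the bound $\widetilde O(n^2Z)$. For the other bound, first consider $0/1$ matrices whose product has entries at most $M'$, and a target error $\varepsilon'$ with $1/\operatorname{polylog}(n)\le\varepsilon'\le q$. The sum of the entries of a block is
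$$\sum_x|a_x||b_x|\le s^2M'.$$

All but a fraction $1/n$ of the matrices $Y\in\mathcal G^{s\times s}$ are typical for all $q$ pairs $(a_x,b_x)$. Fix such a $Y$. Choose $x$ uniformly, run Lemma 3.3 on $(a_x,b_x)$, and output $qR$. For small enough $\eta$, the mean is within $c_0\varepsilon'/2$ of $\langle Y,\mu\rangle$, and the second moment is at most $64L^2qs^2M'+1$.

Theorem 2.5 then estimates $\langle Y,\mu\rangle$ within $c_0\varepsilon'$. Theorem 2.6 turns this into an estimate of $\mu$ with max-norm error $\varepsilon'$ and failure probability $n^{-3}$. It uses $\widetilde O(s^2)$ qubits and
$$\widetilde O\Big(\sqrt s\,\big(1+s\sqrt{qM'}/\varepsilon'\big)\Big)\tag{1}$$
queries.

For general matrices, truncate the entries after $h=\lceil\log_24q\rceil$ binary places. This changes each entry of $AB$ by at most $1/2\le\varepsilon/2$. Write the truncated $A$ as $\sum_{l=0}^h2^{-l}(A_l^+-A_l^-)$, with $0/1$ matrices satisfying $2^{-l}A_l^\pm\le\overline A$ entrywise. Do the same for $B$.

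Each of the $4(h+1)^2$ products $A_l^\pm B_{l'}^\pm$ has entries at most $M'=2^{l+l'}M$. We estimate its block with error $\varepsilon'=2^{l+l'}\varepsilon/(8(h+1)^2)$, using the estimate $0$ if $\varepsilon'>q$. The weighted errors sum to at most $\varepsilon/2$.

Since $\sqrt{M'}/\varepsilon'=\widetilde O(\sqrt M/\varepsilon)$ and $\sqrt{qM}\ge\varepsilon$, (1) gives $\widetilde O(s^{3/2}\sqrt{qM}/\varepsilon)$ queries per block. Multiplying by $O(n^2/s^2)$ gives $\widetilde O(n^2\sqrt X)$. ∎

## 4 Lower bounds

### 4.1 Hiding bits in counting problems

Fix integers $1\le\gamma\le w\le m/8$. A *gadget* for a bit $\theta$ is a uniformly random string in $\{0,1\}^m$ of weight $w+\gamma\theta$.

Consider an algorithm that queries independent gadgets for the bits of a uniformly random string $\boldsymbol\theta$. It outputs $y$, and succeeds if $\boldsymbol\theta$ lies in a prescribed set $\mathcal E_y$. We call the family $(\mathcal E_y)$ *$\beta$-small* if every $\mathcal E_y$ has probability at most $\beta$ under

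- the uniform distribution, and
- every distribution obtained from a fixed string by flipping each bit independently with probability $1/4$.

The next two lemmas place no restriction on memory, or on the number of gadgets.

**Lemma 4.1 (Quantum queries).** If the family is $\beta$-small, an algorithm with $t$ quantum queries succeeds with probability at most $\beta\exp(O(t\gamma/\sqrt{mw}))$.

*Proof.* Consider one gadget, and let $\nu$ be its distribution for a uniform bit. Let $Q$ be the Markov chain that adds $\gamma$ random ones to a string of weight $w$, and removes $\gamma$ random ones from a string of weight $w+\gamma$. It is reversible with respect to $\nu$, because
$$\binom mw\binom{m-w}\gamma=\binom m{w+\gamma}\binom{w+\gamma}\gamma.$$
Its symmetrization $H$ has entries $H_{zz'}=\sqrt{Q(z,z')Q(z',z)}$. Put $N=\frac34I+\frac14H$. Then $\frac12I\preceq N\preceq I$ and $N\sqrt\nu=\sqrt\nu$.

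For a position $p$, let $H^{(p)}$ keep the entries of $H$ with $z_p\ne z'_p$. A step of $Q$ changes position $p$ with probability at most $\gamma/(m-w)$ from the lighter side, and at most $\gamma/(w+\gamma)$ from the heavier side. By Cauchy–Schwarz,
$$\|H^{(p)}\|\le\kappa:=\frac\gamma{\sqrt{(m-w)(w+\gamma)}}.$$
Note that $\kappa<1/2$ and $\kappa=O(\gamma/\sqrt{mw})$. For $O_p=\operatorname{diag}((-1)^{z_p})$ we have $O_pNO_p=N-\frac12H^{(p)}\succeq(1-\kappa)N$. Inverting gives
$$O_pN^{-1}O_p\preceq(1-\kappa)^{-1}N^{-1}.\tag2$$

Purify the algorithm, and keep the input in a register initialized to $\sqrt\nu\otimes\dots\otimes\sqrt\nu$. Let $\Gamma=N^{-1}\otimes\dots\otimes N^{-1}$ act on this register. Its expectation starts at $1$ and is unchanged by input-independent operations. With the answer register in the Hadamard basis, a query applies either the identity or one $O_p$ to one gadget, controlled on the algorithm's registers. By (2), the final state $\psi$ satisfies
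$$\langle\psi|\Gamma|\psi\rangle\le(1-\kappa)^{-t}\le e^{2\kappa t}.$$

Let $\Pi_y$ project onto the inputs whose hidden string lies in $\mathcal E_y$, and let $\Pi=\sum_y|y\rangle\langle y|\otimes\Pi_y$. The success probability is
$$\|\Pi\psi\|^2\le\|\Pi\Gamma^{-1/2}\|^2\,\langle\psi|\Gamma|\psi\rangle\le e^{2\kappa t}\max_y\|\Pi_y\Gamma^{-1}\Pi_y\|.$$

The matrix $\Gamma^{-1}$ is diagonally similar to the Markov chain $(\frac34I+\frac14Q)^{\otimes}$, which flips each hidden bit independently with probability $1/4$. So the symmetric matrix $\Pi_y\Gamma^{-1}\Pi_y$ is similar to a nonnegative matrix with row sums at most $\beta$. Its norm is therefore at most $\beta$. ∎

**Lemma 4.2 (Classical queries).** If the family is $\beta$-small, an algorithm with $t$ classical queries succeeds with probability at most $\sqrt\beta\exp(O(t\gamma^2/(mw)+t/m))$.

*Proof.* We may assume that the algorithm is deterministic and never repeats a query. Given its answers so far, the gadgets remain independent.

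For a gadget $g$, let $b_g$ be the posterior mean of $(-1)^{\theta_g}$. Let $r_g$ be the number of positions read, and $o_g$ the number of ones found. Call $g$ *open* while $r_g<m/2$ and $o_g<w/2$. Define
$$\Phi_g=(1+b_g^2)\,4^{o_g/w+r_g/m}$$
while $g$ is open, and $\Phi_g=2$ afterwards. When a gadget ceases to be open, the displayed expression is at least $2$, so the switch does not increase $\Phi_g$. We always have $\Phi_g\ge1+b_g^2$. The product $\Phi=\prod_g\Phi_g$ starts at $1$.

Consider a query to an open gadget. Given $\theta_g$, the answer $v$ equals $1$ with probability $p_{\theta_g}=(w+\gamma\theta_g-o_g)/(m-r_g)$. Thus $p_1-p_0\le2\gamma/m$, and the overall probability $p$ of a one lies in $[w/(2m),4w/m]\subset[0,\frac12]$.

The new posterior mean $b'_g$ has expectation $b_g$. Its variance is
$$\frac{\operatorname{Cov}((-1)^{\theta_g},v)^2}{p(1-p)}\le\frac{(p_1-p_0)^2}{4p(1-p)}\le\frac{4\gamma^2}{mw}.$$
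Using $4^{1/w}-1\le3/w$, we get
$$\mathbb E\big[(1+b_g'^2)4^{v/w}\big]\le1+b_g^2+\frac{4\gamma^2}{mw}+\frac{24}m.$$
Including the factor $4^{1/m}$, each query multiplies the expectation of $\Phi$ by at most $\exp(O(\gamma^2/(mw)+1/m))$. Queries to other gadgets leave $\Phi$ unchanged.

At the end, the posterior density of $\boldsymbol\theta$ with respect to the uniform distribution has second moment $\prod_g(1+b_g^2)\le\Phi$. By Cauchy–Schwarz, the conditional success probability is at most $\sqrt{\beta\Phi}$. Jensen's inequality completes the proof. ∎

### 4.2 Mixing the hidden bits

The mixing matrix must be sparse, so that the promise on $M$ holds. We only ask that each small set of its columns has many large singular values.

**Lemma 4.3 (Sparse mixing matrix).** There is a constant $C_0$ such that the following holds. Let $u\ge C_0\log n$, and let $G$ be a positive multiple of $2u$. There is $U\in\{0,1\}^{G\times n}$ with $u$ ones in each column such that, whenever $|J|\le G/64$, the matrix $U_J$ has at least $|J|/4$ singular values of size at least $\sqrt{u/8}$.

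*Proof.* Divide the rows into $u$ equal bands, and divide each band into pairs. Each column independently receives a one in a uniformly random row of each band.

Replace each pair of rows by its difference, to obtain $V\in\mathbb R^{(G/2)\times n}$. This map has norm $\sqrt2$, so it suffices to find $|J|/4$ singular values of $V_J$ of size at least $\sqrt u/2$. A column $v$ of $V$ has one nonzero entry in each band, with uniform position and uniform sign.

Let $\Pi$ project onto a fixed subspace of dimension at most $G/64$. The sum of $\Pi_{gg}$ over the support of $v$ is a sum of $u$ independent variables in $[0,1]$, with mean at most $u/32$. By Hoeffding's inequality it is at most $u/16$, except with probability $e^{-cu}$. Given such a support, Lemma 2.1 applied to the signs gives $\|\Pi v\|\le\sqrt u/2$, except with probability $2e^{-cu}$. For large $C_0$, the squared distance from $v$ to the subspace is therefore at least $3u/4$, except with probability $n^{-6}$.

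Fix $J$ of size $k\le G/64$. Call one of its columns *good* if its squared distance from the span of the earlier columns of $V_J$ is at least $3u/4$. The probability that at least half of the columns are not good is at most $2^kn^{-3k}$. Since $\sum_{k\ge1}n^k2^kn^{-3k}<1$, we can fix $V$ so that every $J$ has $k'>k/2$ good columns.

Let $\lambda_1,\dots,\lambda_{k'}$ be the eigenvalues of the Gram matrix of the good columns, divided by $u$. Their sum is $k'$ and their product is at least $(3/4)^{k'}$. Hence
$$\sum_i(\lambda_i-1-\ln\lambda_i)\le k'\ln(4/3)<0.29\,k'.$$
Each term is nonnegative, and exceeds $0.63$ if $\lambda_i<1/4$. So more than $k'/2$ of the $\lambda_i$ are at least $1/4$. Restoring the other columns cannot decrease singular values. ∎

For $\Theta,\Xi\in\{0,1\}^{n\times G}$ define
$$F_{ij}=[\Theta U]_{ij}+[\Xi U]_{ji}.$$

**Lemma 4.4 (Any $K$ entries are unpredictable).** Let $E$ be a set of $K$ positions, with $\sqrt K\le G/64$, and fix real numbers $y_{ij}$. Suppose the bits of $\Theta$ and $\Xi$ are independent, and are either all uniform or all equal to prescribed values with probability $3/4$. Then
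$$\Pr\Big[\sum_{(i,j)\in E}(F_{ij}-y_{ij})^2<\frac{3uK}{4096}\Big]\le2e^{-cK}.$$

*Proof.* Call a row *light* if it contains at most $\sqrt K$ positions of $E$. Fewer than $\sqrt K$ rows are not light, so each column has fewer than $\sqrt K$ positions in those rows. It follows that $E$ has a subset $E'$ of size at least $K/2$ with either at most $\sqrt K$ positions in each row, or at most $\sqrt K$ in each column.

By symmetry assume the former, and condition on $\Xi$. The linear map from $\Theta$ to $([\Theta U]_{ij})_{(i,j)\in E'}$ is block diagonal. Its blocks are $U_{J_i}^T$, where $J_i$ lists the positions of $E'$ in row $i$. By Lemma 4.3 it has $r\ge K/8$ singular values of size at least $\sqrt{u/8}$.

View $\Theta$ as a vector. By the singular value decomposition, the sum in the statement is at least $(u/8)\|R\Theta-y'\|^2$, for a fixed vector $y'$ and a matrix $R$ with $r$ orthonormal rows. The bits have a common variance of at least $3/16$. After centering and normalizing them, Lemma 2.1 gives $\|R\Theta-y'\|^2\ge3r/64$, except with probability $2e^{-cr}$. ∎

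### 4.3 The tradeoff

**Theorem 4.5 (Time–space lower bounds).** There is a constant $C$ such that the following holds. Let $\varepsilon\ge1$, $C\varepsilon\log n\le M\le q$, $\log^2n\le S\le n^2$ and $X,Z\ge C$. Suppose an algorithm with memory $S$ solves the Frobenius norm problem on all $0/1$ inputs with $\|AB\|_{\max}\le M$. Then its number of queries is
$$\Omega\big(n^2\min\{X,Z\}\big)\ \text{ classically},\qquad\Omega\Big(n^2\min\big\{\sqrt X,\ Z,\ \varepsilon\sqrt{X/\log n}\big\}\Big)\ \text{ quantumly}.$$
For $S=n^2$, these bounds hold without any restriction on memory.

*Proof.* **Parameters.** For a large constant $C_1$, let
$$K=\min\{n^2,\lceil C_1S\rceil\},\qquad u=\big\lceil C_0\log n+M\sqrt K/q\big\rceil.$$
Let $G$ be the smallest multiple of $2u$ that is at least $64\sqrt K$. Since $M\le q$ and $S\ge\log^2n$, we have $u=O(\sqrt K)$ and $G=\Theta(\sqrt S)$. Set
$$m=\Big\lfloor\frac q{2G}\Big\rfloor,\qquad w=\Big\lfloor\frac{c_1M}u\Big\rfloor,\qquad\gamma=\Big\lceil\frac{80\,\varepsilon}{\sqrt u}\Big\rceil.$$
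As $Z\ge C$, we have $m=\Theta(Z)$. Since $M/u\le q/\sqrt K=O(m)$, a small constant $c_1\le1/4$ ensures $w\le m/8$.

Next, $u=O(\log n+M/Z)$. The hypotheses give $u=O(M/C)$ and, using $\varepsilon^2/Z=M/X$, also $\varepsilon^2u=O(M^2/C)$. For large $C$ we therefore have $c_1M/u\ge80\varepsilon/\sqrt u+2$. Thus $1\le\gamma\le w$ and $w=\Theta(M/u)$.

**The inputs.** Take $U$ from Lemma 4.3, and let $\widehat U$ repeat each of its rows $m$ times. Choose $\Theta$ and $\Xi$ uniformly. Let $H_\Theta$ be the $n\times Gm$ matrix whose $i$th row consists of independent gadgets for $\Theta_{i1},\dots,\Theta_{iG}$. Define $H_\Xi$ likewise. Put
$$A=\begin{pmatrix}H_\Theta&\widehat U^T\end{pmatrix},\qquad B=\begin{pmatrix}\widehat U\\H_\Xi^T\end{pmatrix},$$
padded with zeros to inner dimension $q$. Then
$$[AB]_{ij}=2uw+\gamma F_{ij}\le4uw\le M,$$
so the promise always holds.

**Short computations.** Call a list of $K$ triples *accurate* if its positions are distinct and its total squared error is at most $4K\varepsilon^2$. Whether a list is accurate depends only on $(\Theta,\Xi)$. Moreover,
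$$\gamma^2\cdot\frac{3uK}{4096}\ge\frac{3\cdot6400}{4096}\,K\varepsilon^2>4K\varepsilon^2.$$
By Lemma 4.4, the sets of hidden strings on which the various lists are accurate form a $2e^{-cK}$-small family. Lemmas 4.1 and 4.2 now show that $t$ queries produce an accurate list with probability at most
$$2\exp\big(-cK+O(t/D)\big),\tag3$$
where $D=\sqrt{mw}/\gamma$ quantumly and $D=\min\{m,mw/\gamma^2\}$ classically. The constants in (3) are absolute.

**From short to long computations.** We claim that the algorithm makes $T=\Omega(n^2D)$ queries. If $K=n^2$, its entire output is an accurate list with probability $2/3$, and (3) proves the claim. This case does not use the memory bound.

Now let $K<n^2$. We may assume $T\le n^2q$, since $D=O(q)$. On a successful run, cut the tape into $k=\lfloor n^2/K\rfloor\ge n^2/(2K)$ consecutive lists of length $K$, ignoring any remainder.

The total squared error is at most $n^2\varepsilon^2\le2kK\varepsilon^2$, so fewer than $k/2$ lists are inaccurate. Also, fewer than $k/2$ lists have more than $t=\lfloor2T/k\rfloor$ queries between their first and last triples. Some list is therefore accurate and is produced within $t$ queries.

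There are at most $(T+1)n^2\le2^S$ choices for the step at which this list begins and its offset among the outputs of that step. Fix one choice. On any input, the memory state $\rho$ just before this step satisfies $\rho\preceq2^S\cdot(I/2^S)$. Later outputs depend on the past only through the memory. Starting at this step from the maximally mixed state thus loses a factor of at most $2^S$ in probability, and gives a $t$-query algorithm to which (3) applies. Classically, we start from a uniformly random memory content. Hence
$$\tfrac23\le2^{2S}\cdot2\exp\big(-cK+O(t/D)\big).$$
For large $C_1$ this forces $t=\Omega(KD)$. Since $t\le4TK/n^2$, the claim follows.

**Evaluating $D$.** We have $\gamma^2=O(\max\{u,\varepsilon^2\}/u)$ and $mw=\Theta(ZM/u)$. Therefore
$$\frac{mw}{\gamma^2}=\Omega\Big(\frac{ZM}{\max\{\varepsilon^2,\ M/Z,\ \log n\}}\Big)=\Omega\Big(\min\Big\{X,\ Z^2,\ \frac{\varepsilon^2X}{\log n}\Big\}\Big).$$
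Taking the square root gives the quantum bound. Classically, $Z^2\ge Z$ and $\varepsilon^2X/\log n=ZM/\log n\ge Z$. Together with $m=\Theta(Z)$, this gives $D=\Omega(\min\{X,Z\})$. ∎

Theorem 1.2 follows. If $X$ or $Z$ is below $C$, the $n^2$ outputs already account for the claimed cost. Otherwise Theorem 4.5 matches Theorems 3.1 and 3.4, since $\varepsilon\ge1$.

## 5 Complexity comparison

We record four consequences, within the parameter range of Theorem 1.2 and up to logarithmic factors.

**When quantum queries help.** There is an advantage exactly when $Z\gg1$ and $1\ll X\ll Z^2$. It is largest at $\varepsilon=\sqrt M$, where the ratio of the two costs is $\sqrt q/S^{1/4}$. For square matrices without a promise, error $\sqrt n$ and polylogarithmic memory, quantum time $n^{5/2}$ suffices and every classical algorithm needs time $n^3$.

**The bound for exact multiplication tolerates large errors.** For $M=q=n$, Theorem 4.5 gives $\Omega(n^3/\sqrt S)$ quantum queries whenever $\varepsilon\le S^{1/4}$, with no logarithmic loss. So the bound of [BKW24] for $0/1$ matrices survives a root-mean-square error of $S^{1/4}$ per entry. By Theorem 3.4 this threshold is sharp. The corresponding classical threshold is $\sqrt n$.

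**Memory needed by the random walk bound.** The quantum cost $n^2M/\varepsilon$ of [ACW25] can be matched with memory $S\le n^2$ if and only if $S\gtrsim(q/M)^2$, independently of $\varepsilon$. For dense matrices polylogarithmic memory suffices, and with that memory the cost is optimal. When $M\ll q$, no algorithm can match it without polynomial memory.

**Fast matrix multiplication needs memory.** For square matrices without a promise and $\varepsilon\ge\sqrt n$, the classical sketch has size $h=n^2/\varepsilon^2$. Fast matrix multiplication evaluates it in time $n^2h^{\omega-2}$ [ACW25]. Our lower bound is $n^2h/\sqrt S$, so any classical algorithm with that run-time needs memory $S\gtrsim h^{6-2\omega}$.
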